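# FORWARD HEURISTICS FOR THE UNCAPACITATED DYNAMIC LOT SIZE PROBLEM WITH A FIXED HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bitran, Magnanti and Yanasse showed that a simple heuristic for the uncapacitated dynamic lot size problem costs at most twice the optimum, and asked how such bounds change when the planning horizon is fixed. We answer this question for constant set-up and unit production costs, a known horizon of $T$ periods, and heuristics that decide on each set-up without using later data. When holding costs vary and are revealed period by period, we determine the best deterministic ratio for every $T$ and give a heuristic that attains it. This ratio is $2-(1+o(1))(\log_2T)/T$. When the holding cost is constant, the best deterministic ratio is $2-\Theta(T^{-2/5})$. For randomized heuristics and varying holding costs, the best ratio of expected to optimal cost is $e/(e-1)-\Theta(T^{-1/2})$.

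## 1. Introduction

Materials planning systems choose lot sizes for many items, often by rules that examine one period at a time. For a single item, the underlying problem is

$$
\begin{aligned}
(P)\quad \text{Min}\ &\sum_{t=1}^T\big[s\,\mathbf 1\{X_t>0\}+h_tI_t\big]\\
\text{s.t. }\ &I_{t-1}+X_t-I_t=d_t,\quad X_t,I_t\ge0,\qquad t=1,\dots,T,
\end{aligned}
$$

with $I_0=0$. The variables are the production $X_t$ and the closing inventory $I_t$. The data are the set-up cost $s>0$, the holding costs $h_t\ge0$, and the demands $d_t\ge0$, with $d_1>0$. A constant unit production cost affects all solutions equally and is omitted.

A *plan* is a set of set-up periods containing period 1. Each demand is supplied by the latest set-up at or before it. A heuristic is *forward* if its decision to set up in period $t$ depends only on $s$, $T$, $d_1,\dots,d_t$ and $h_1,\dots,h_{t-1}$. Its *ratio* is the supremum of $Z_H/Z_0$ over $T$-period instances, where $Z_H$ is its cost and $Z_0$ is the optimal cost.

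With all data at hand, (P) is solved by the recursion of Wagner and Whitin [13], even in linear time [1, 6, 12]. Forward heuristics have less information. Bitran, Magnanti and Yanasse [3, Proposition 2.5] proved a bound of 2 for the rule that sets up when the accumulated holding cost would exceed $s$. For odd $T$, their example shows that its ratio is at least $2T/(T+1)$. They left fixed horizons as a topic for research.

Vachani [10] gave horizon-dependent bounds for particular heuristics. Axsäter [2] and, in greater generality, Van den Heuvel and Wagelmans [11] showed that no deterministic forward heuristic has a ratio below 2 uniformly in $T$. The latter work is the closest to ours. For constant holding costs, it constructs bad instances for a fixed horizon and optimal heuristics for small horizons. To our knowledge, neither an optimal heuristic for general $T$ nor the rate at which the best ratio approaches 2 was known.

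Related results concern TCP acknowledgment. Read $h_{t-1}$ as a batch of packets and $d_t$ as the time until the next batch. Set-ups then become acknowledgments, and holding cost becomes packet delay. For that problem the best deterministic ratio is 2 [5], and the best randomized ratio is $e/(e-1)$ [7, 9]. Schiavo [8] gives additive bounds for a discrete version.

The limits 2 and $e/(e-1)$ are therefore known, and only the dependence on the horizon can be improved. We determine that dependence in three settings.

| Forward heuristics | Holding costs | Best ratio |
|---|---|---|
| deterministic | varying | exact for every $T$; $\;2-(1+o(1))(\log_2T)/T$ |
| deterministic | constant | $2-\Theta(T^{-2/5})$ |
| randomized | varying | $e/(e-1)-\Theta(T^{-1/2})$ |

In section two, we construct a heuristic that is optimal for each horizon when holding costs vary. In section three, we show that a constant holding cost permits a much larger saving. Section four treats randomization, and the last section lists open questions.

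## 2. Analysis of Forward Heuristics with Varying Holding Costs

Throughout, we scale costs so that $s=1$. Let

$$p(a,t)=d_t\sum_{q=a}^{t-1}h_q,\qquad H(a,t)=\sum_{j=a}^tp(a,j).$$

Thus $H(a,t)$ is the holding cost of a lot covering periods $a,\dots,t$. We assign the holding cost of each demand to the period of that demand. A plan is charged for every set-up, even an empty one. This does not change $Z_0$, and every set-up counted in our lower bound constructions supplies a positive demand.

The following observation comes from [3].

**Lemma 2.1:** Every plan costs at least $\min\{1,H(a,t)\}$ in the interval $(a,t]$.

**Proof:** The plan either sets up in the interval or supplies all of it from period $a$ or earlier. ∎

### The Reserve Heuristic

Fix a target ratio $c\in[1,2]$. The heuristic keeps a reserve, equal to $c$ times a lower bound on the optimum minus its own cost. We first define the reserve $V(n)$ that it needs when $n$ periods remain.

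Let $B_i=1+c+\dots+c^{i-1}$ and $V(0)=0$. For $1\le i\le n$, put

$$
W(n,i)=2-c-\frac1{B_i}+\frac1{B_i}\sum_{j=1}^ic^{j-1}V(n-j),\qquad
V(n)=\max\Big\{0,\max_{i\le n}W(n,i)\Big\}. \tag{2.1}
$$

By induction, $V(n)$ is nondecreasing in $n$ and continuous in $c$. It vanishes when $c=2$.

**Heuristic A:**

Step 0: Set up in period $a=1$. Let $S=c-1$.

Step 1: Find the first $t\in(a,T]$ for which

$$S^+:=S+c\min\{1,H(a,t)\}-1-H(a,t-1)\ \ge\ V(T-t).$$

If there is none, stop.

Step 2: Set up in period $t$. Let $a=t$ and $S=S^+$. Go to Step 1.

For a given $c$, the values $V(n)$ take $O(T^2)$ operations and are common to all items. Each item then takes $O(T)$ operations.

**Lemma 2.2:** Given $S$ and $n$, define $\zeta_0=0$ and

$$c\zeta_j=\zeta_{j-1}+1+V(n-j)-S,\qquad j=1,\dots,n. \tag{2.2}$$

Then $\zeta_i>1$ if and only if $W(n,i)>S$.

**Proof:** Multiply (2.2) by $c^{j-1}$ and sum over $j\le i$. Since $c^i=(c-1)B_i+1$, the result is $c^i(\zeta_i-1)=B_i(W(n,i)-S)$. ∎

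**Proposition 2.1:** If $V(T-1)\le c-1$, Heuristic A satisfies $Z_H\le cZ_0$.

**Proof:** After each set-up $a$ we have $S\ge V(n)$, where $n=T-a$. We claim that $H(a,t)<1$ as long as no further set-up has occurred.

Otherwise, let $i$ be the first index with $H(a,a+i)\ge1$, and suppose the test fails in periods $a+1,\dots,a+i$. With $z_j=\min\{1,H(a,a+j)\}$, these failures give

$$cz_j<z_{j-1}+1+V(n-j)-S,\qquad j=1,\dots,i.$$

By induction, $z_j<\zeta_j$ for these $j$. Hence $\zeta_i>1$, and Lemma 2.2 contradicts $S\ge V(n)$.

Let $1=a_1<\dots<a_m$ be the set-ups, and let

$$L=1+\sum_{i<m}\min\{1,H(a_i,a_{i+1})\},\qquad z=H(a_m,T).$$

The claim gives $z<1$, so $Z_0\ge L+z$ by Lemma 2.1. The final reserve $S$ is nonnegative, and therefore $Z_H=cL-S+z\le cZ_0$. ∎

### Optimality of the Reserve Heuristic

The condition in Proposition 2.1 is necessary for every deterministic forward heuristic. As in [11], we choose demands that make each opportunity to set up slightly too expensive. Rapidly growing scales, used for acknowledgment in [9], separate successive lots.

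**Proposition 2.2:** If $V(T-1)>c-1$, every deterministic forward heuristic has an instance with $Z_H>cZ_0$.

**Proof:** We build an instance and a comparison plan in rounds. Suppose the data through period $a$ have been fixed, except for $h_a$. Let $S$ be $c$ times the comparison plan's cost so far minus the heuristic's cost so far. We maintain

$$S<V(n),\qquad n=T-a.$$

This holds for $a=1$. If $S<0$, we finish with zero demands.

Otherwise choose $S'$ with $S<S'<V(n)$, and define $\zeta_j$ by (2.2) with $S'$ in place of $S$. By Lemma 2.2 there is a first index $i\le n$ with $\zeta_i\ge1$. Monotonicity of $V$ gives

$$c(\zeta_{j+1}-\zeta_j)\le\zeta_j-\zeta_{j-1}.$$

A nonpositive increment is thus followed only by nonpositive increments. The $i$-th increment is positive, so $0=\zeta_0<\zeta_1<\dots<\zeta_i$.

Let $h_a=M$ be large, and let the other holding costs within the round be zero. Present the demands

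$$d_{a+j}=(\zeta_j-\zeta_{j-1})/M\quad(j<i),\qquad d_{a+i}=1/M.$$

End the round at the first $j$ for which the heuristic sets up, or at $j=i$ if it never does. The heuristic pays at least $1+\zeta_{j-1}$ in either case.

If $j=i$, the comparison plan sets up in period $a+1$ and pays $1\le\zeta_j$. If $j<i$, it does not set up and pays at most $\zeta_j+X/M$, where $X=h_1+\dots+h_{a-1}$. The new value of $S$ is at most

$$S+c\zeta_j+cX/M-1-\zeta_{j-1}=V(n-j)-(S'-S)+cX/M.$$

This is below $V(n-j)$ for large $M$. Since $V(0)=0$, we reach $S<0$ by period $T$. ∎

**Corollary 2.1:** With varying holding costs, the best ratio of a deterministic forward heuristic is

$$r_T=\min\{c\in[1,2]:V(T-1)\le c-1\},$$

and Heuristic A attains it. Moreover, $r_T<2T/(T+1)$ for all $T\ge2$, and

$$r_T=2-(1+o(1))\frac{\log_2T}{T}.$$

**Proof:** The first statement follows from Propositions 2.1 and 2.2.

For the estimates, let $1<c<2$, $\varepsilon=2-c$ and $J_i=\sum_{j\le i}jc^{j-1}/B_i$. Induction in (2.1) shows that $V(n)<\alpha n$ for all $n\ge1$, provided that $\alpha>0$ and

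$$\varepsilon-1/B_i<\alpha J_i\quad\text{for all }i. \tag{2.3}$$

The weights $c^{j-1}$ increase, so $J_i\ge(i+1)/2$. Also $i-J_i=\sum_{l<i}B_l/B_i\le1/(c-1)$.

The value $\alpha=\varepsilon/2$ satisfies (2.3). For $i=1$ the left side is negative, for $i=2$ use $B_2<3$, and for $i\ge3$ use $J_i\ge2$. At $c=2T/(T+1)$ this gives $V(T-1)<c-1$. By continuity, $r_T<2T/(T+1)$.

Now suppose $\varepsilon<1/4$. The left side of (2.3) is positive only if $2^i>1/\varepsilon$, and then $J_i>\log_2(1/\varepsilon)-2$. We may therefore take $\alpha=\varepsilon/(\log_2(1/\varepsilon)-2)$. For $\varepsilon=\gamma(\log_2T)/T$ with $\gamma>0$ fixed, this yields $V(T-1)\le\gamma+o(1)$.

Conversely, monotonicity gives $V(n)\ge V(n-i)+\varepsilon-1/B_i$. Take $i=\lceil\log_2T\rceil+1$, so that $B_i\ge c^{i-1}\ge(1-o(1))T$. Then

$$V(T-1)\ge\lfloor(T-1)/i\rfloor(\varepsilon-1/B_i)=\gamma-o(1).$$

Since $c-1\to1$, the ratio $c$ is attainable for large $T$ if $\gamma<1$, and unattainable if $\gamma>1$. ∎

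For example, $r_3=(1+\sqrt{17})/4\approx1.281$, whereas the rule of [3] has ratio at least $1.5$ on three periods.

## 3. Constant Holding Costs

We now assume $h_t=h>0$, and choose the unit of demand so that $h=1$. A large holding cost can be imitated only by a long stretch without demand, and such stretches use up the horizon. The next heuristic exploits this.

### The Rising Threshold Heuristic

The heuristic is willing to set up somewhat early when a lot has been long. It recovers the resulting loss by lowering the threshold for the next lot. Define

$$\mu=(16T)^{-2/5},\qquad \rho(g,k)=\frac{\max\{0,\ \sqrt g-\sqrt{k/\mu}\}}{8\sqrt T}.$$

**Heuristic B** (stop whenever a search passes period $T$):

Step 0: Set up in period $a_1=1$. Let $i=1$ and $g_0=k_0=\delta_0=0$.

Step 1: Find the first period $b_i$ with $H(a_i,b_i)>1/2$. Let $g_i=b_i-a_i$ and

$$x_i=\min\Big\{\frac18,\frac{k_{i-1}}{2g_i}\Big\},\qquad \beta_i=x_i+\min\Big\{\delta_{i-1},\frac{g_{i-1}}{2g_i}\Big\}.$$

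Step 2: Find the least $k_i\ge0$ with

$$H(a_i,b_i+k_i)>1-\beta_i-\rho(g_i,k_i).$$

Step 3: Set up in period $a_{i+1}=b_i+k_i$. Let $\delta_i=\rho(g_i,k_i)$, increase $i$ by one, and go to Step 1.

This is a forward heuristic and takes $O(T)$ operations. Let $a_1,\dots,a_{n+1}$ be its set-ups and let $z=H(a_{n+1},T)$. The definitions give $\delta_i\le1/8$, $\beta_i\le1/4$ and $z\le1$.

**Lemma 3.1:** $Z_0\ge1+z+\sum_{i=1}^n(1-\delta_i)$.

**Proof:** Fix any plan, and write its cost in $(a_i,a_{i+1}]$ as $1-\delta_i+e_i$. By Lemma 2.1, it suffices to prove $\sum_ie_i\ge0$.

If the plan sets up in this interval, then $e_i\ge\delta_i\ge0$. Otherwise let $\ell\le a_i$ be its preceding set-up. The demand in $(a_i,b_i]$ exceeds $1/(2g_i)$, because $H(a_i,b_i)>1/2$. Together with Step 2, this gives

$$e_i\ge\frac{a_i-\ell}{2g_i}-\beta_i.$$

Since $\beta_1=0$, we have $e_1\ge0$. For $i\ge2$ there are three cases.

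(i) If $\ell\le a_{i-1}$, then $a_i-\ell\ge g_{i-1}+k_{i-1}$, so $e_i\ge0$.

(ii) If $a_{i-1}<\ell\le b_{i-1}$, then $a_i-\ell\ge k_{i-1}$, so $e_i\ge-\delta_{i-1}$. The set-up at $\ell$ gives $e_{i-1}\ge\delta_{i-1}$.

(iii) If $\ell>b_{i-1}$, the plan pays at least $1/2$ in $(a_{i-1},b_{i-1}]$ and also pays for the set-up at $\ell$. Hence $e_{i-1}\ge1/2$, while $e_i\ge-1/4$.

Every negative $e_i$ is thus offset by $e_{i-1}$. ∎

**Proposition 3.1:** If the holding cost is constant and $T\ge10^4$, Heuristic B satisfies

$$\frac{Z_H}{Z_0}\le\frac{2}{1+\frac14(16T)^{-2/5}}.$$

**Proof:** The heuristic pays $C_i=1+H(a_i,a_{i+1}-1)\le2$ in $(a_i,a_{i+1}]$. Put $\Delta_i=\rho(g_i,k_i-1)-\delta_i\ge0$ if $k_i\ge1$, and $\Delta_i=1/8$ if $k_i=0$. Then

$$2(1-\delta_i)-C_i\ge\beta_i-\delta_i+\Delta_i. \tag{3.1}$$

For $k_i\ge1$, this holds because the test in Step 2 failed at $k_i-1$. For $k_i=0$, it follows from $C_i\le3/2$ and $\beta_i+\delta_i\le3/8$.

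The inequality of arithmetic and geometric means gives

$$\frac{g_{i-1}}{2g_i}+\frac{g_i}{128T}\ge\frac18\sqrt{\frac{g_{i-1}}T}\ge\delta_{i-1}.$$

Hence $\beta_i\ge x_i+\delta_{i-1}-g_i/(128T)$. Sum (3.1), and use Lemma 3.1, $\delta_n\le1/8$ and $\sum g_i\le T$. Since $1-\frac18-\frac1{128}-\frac12>\frac13$, we obtain

$$2Z_0-Z_H\ge\frac13+z+\sum_{i=1}^n\Big(x_i+\Delta_i+\frac{g_i}{2T}\Big). \tag{3.2}$$

To bound this sum, let $\hat k_i=\max\{1,k_i\}$ and $q_i=\hat k_i/(\mu g_i)$. Let $\chi_i$ be 1 if $k_i=0$ and 0 otherwise. Also let

$$\omega=\frac\mu2\Big(1+\ln\frac T\mu\Big).$$

This quantity decreases for $T\ge10^4$ and is below $0.0622$ at $T=10^4$. Thus $\omega\le1/16$. We claim that

$$x_i\ge\frac\mu2\Big(1+\ln\frac{\hat k_{i-1}}{\mu g_i}\Big)-\omega\chi_{i-1}, \tag{3.3}$$

$$\Delta_i+\frac{g_i}{2T}\ge-\frac\mu2\ln q_i+\omega\chi_i. \tag{3.4}$$

The first term on the right of (3.3) is at most $\omega$. Because $1+\ln y\le y$, it is also at most $\hat k_{i-1}/(2g_i)$. These two bounds prove (3.3).

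For (3.4), if $k_i=0$, the right side is at most $2\omega\le\Delta_i$. If $k_i\ge1$ and $q_i>1$, the right side is negative. In the remaining case, $1\le k_i\le\mu g_i$. Put $u=g_i/(\mu T)$. Using $16T\mu^{5/2}=1$, we find

$$\Delta_i=\frac{\sqrt{k_i}-\sqrt{k_i-1}}{8\sqrt{T\mu}}\ge\frac1{16\sqrt{T\mu k_i}}=\frac\mu{\sqrt{uq_i}}.$$

Split the last expression into two equal parts and apply the inequality of the means to three terms:

$$\Delta_i+\frac{g_i}{2T}\ge\mu\Big(\frac1{\sqrt{uq_i}}+\frac u2\Big)\ge\frac{3\mu}2q_i^{-1/3}\ge-\frac\mu2\ln q_i.$$

This proves (3.4).

Adding (3.3) and (3.4) bounds the $i$-th term of (3.2) from below by

$$\frac\mu2\big(1+\ln\hat k_{i-1}-\ln\hat k_i\big)+\omega(\chi_i-\chi_{i-1}).$$

These terms telescope to at least $n\mu/2-2\omega$. Consequently,

$$2Z_0-Z_H\ge\frac15+z+\frac{n\mu}2\ge\frac\mu4(1+z+2n)\ge\frac\mu4Z_H.\qquad∎$$

### Tightness of the Exponent

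We compare an arbitrary heuristic with two plans that take turns setting up. This device appears in [5]. Applied directly, it requires fine demand increments throughout every lot. We use fine increments only near the break-even point, and answer an earlier set-up with a longer gap.

**Proposition 3.2:** Let $N\ge5$ be an integer and $T\ge5N^5$. With a constant holding cost, every deterministic forward heuristic has ratio at least $2/(1+30/N^2)$.

**Proof:** Let $d_1=1$. We generate the later demands in rounds, and maintain two comparison plans $\mathcal U,\mathcal W$ with nominal costs $u\le w$. Initially both consist of the set-up in period 1, and $u=w=1$.

*The rounds.* A round is short or long. Its gap $G$ and initial level $\beta$ are

$$(G,\beta)=(N^3,\ w-u)\ \text{ if short},\qquad (G,\beta)=(N^4,\ 2/N)\ \text{ if long}.$$

It begins with $G-1$ periods of zero demand, followed by a burst of positive demands. Each period of the burst raises the level by one step and has demand equal to that step divided by $G$.

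We take *coarse* steps of $1/N$ as long as the resulting level is at most $1-5/N$. We then take *fine* steps of $1/N^2$ until the level is 1. Finally we present a *closing* demand of $1/G$, which leaves the level at 1. All levels will be multiples of $1/N^2$, and a burst has at most $K=7N$ periods.

The round ends in the first burst period by which the heuristic has set up during the round. If it never sets up, the round ends with the closing demand. A round is long exactly when it follows a short round that ended with a coarse step.

Let $o^-$ and $o$ be the levels before and after the last demand of a round. Stock from before the round is held for at least $G$ periods. The heuristic therefore pays at least

$$1+o^--\beta, \tag{3.5}$$

where the 1 is either a set-up or the holding cost of the closing demand.

*The comparison plans.* We update the nominal costs to $w'=u+1$ and $u'=u+o$, and the plans as follows.

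The new $\mathcal W$ is the old $\mathcal U$ with a set-up at the start of the burst. Its additional cost is at most $1+2K/G\le1+14/N^2$. If the closing demand was used, this plan is also the new $\mathcal U$.

Otherwise, after a short round, the new $\mathcal U$ is the old $\mathcal W$ extended without a set-up. Its stock is held for at most $G+2K$ periods. The additional cost is at most $o-\beta+14/N^2$, and $w+o-\beta=u'$.

After a long round without a closing demand, the new $\mathcal U$ is the old $\mathcal U$ extended without a set-up. The preceding round was short and had no closing demand. Hence the last set-up of this plan is at the start of the burst before that round, or in period 1. Its stock is held for at most $G+N^3+3K\le G(1+2/N)$ periods. The additional cost is at most $o-\beta+2/N=o$.

After $n$ rounds, each plan thus costs at most its nominal cost plus $14n/N^2$. It follows that

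$$2Z_0\le u+w+28n/N^2. \tag{3.6}$$

*The comparison.* A round increases $u+w$ by $1+o-(w-u)$. By (3.5), the heuristic's cost in the round minus this increase is at least

$$(w-u-\beta)-(o-o^-).$$

In a short round, this is at least $-1/N^2$, unless the last step is coarse, when it is $-1/N$. A long round starts with $w-u\ge5/N$, so there it is at least $2/N$.

Suppose $m$ of the $n$ rounds are long. At most $m+1$ short rounds end with a coarse step. Summing over the rounds gives

$$(Z_H-1)-(u+w-2)\ge-\frac n{N^2}+\frac{m-1}N.$$

With (3.6), this implies

$$2Z_0\le Z_H+2+\frac{29n}{N^2}-\frac mN. \tag{3.7}$$

We start new rounds while at least $2N^4$ periods remain, and then finish with zero demands. A round has at most $2G$ periods, so

$$5N^5\le T\le2nN^3+2mN^4+2N^4.$$

Hence $2\le n/N^2+m/N$. Now (3.7) gives $2Z_0\le Z_H+30n/N^2$, and (3.5) gives $Z_H\ge n$. ∎

Taking $N=\lfloor(T/5)^{1/5}\rfloor$ and using Proposition 3.1, we obtain the following.

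**Corollary 3.1:** With a constant holding cost, the best ratio of a deterministic forward heuristic is $2-\Theta(T^{-2/5})$.

## 4. Randomization

We return to varying holding costs and let the heuristic use random numbers. The instance is fixed independently of these numbers, and the ratio refers to $E[Z_H]/Z_0$.

The limit $e/(e-1)$ is that of Karlin, Kenyon and Randall [7]. Our rounding and multiplicative growth argument follow the ideas of Buchbinder, Jain and Naor [4]. The new element is the horizon term, which we obtain by spreading the reserve from the first set-up over all periods.

Let $F(t)$ be the optimal cost of the first $t$ periods, and let $f_t=F(t)-F(t-1)\ge0$. For $T\ge4$, put

$$c=\frac1{1-\exp(-1-1/\sqrt{2T})},\qquad\theta=\frac{c-1}T.$$

**Heuristic C:**

Step 0: Draw $U$ uniformly from $[0,1)$. The heuristic chooses numbers $y_t\in[0,1]$, with partial sums $Y_t$ and $Y_0=0$. It sets up in period $t$ when $(Y_{t-1},Y_t]$ contains a point of $U+\mathbb Z$. Let $y_1=1$.

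Step 1: For $t=2,\dots,T$, let $\sigma_t$ denote the latest set-up at or before $t$. Choose the largest $y_t\in[0,1]$ such that

$$y_t+E\big[\min\{f_t,\ p(\sigma_t,t)\}\big]\le cf_t+\theta. \tag{4.1}$$

The expectation is over $U$, so the $y_t$ are deterministic. The value $y_t=0$ is feasible, and the left side of (4.1) is continuous in $y_t$. Thus $y_t$ exists, and (4.1) is an equality whenever $y_t<1$. The probability of a set-up in $[\ell,t]$ is $\min\{1,Y_t-Y_{\ell-1}\}$.

**Proposition 4.1:** For $T\ge4$, Heuristic C satisfies $E[Z_H]\le cZ_0$.

**Proof:** Fix $t\ge2$, and let $\ell$ be the last set-up of an optimal plan for the first $t$ periods. We claim that $Y_t-Y_{\ell-1}\ge1$.

Suppose not. Then $\ell\ge2$, and $P_j=Y_j-Y_{\ell-1}<1$ for $\ell-1\le j\le t$. Put

$$m_j=c-1+P_j,\qquad \eta_j=\max\{0,\ f_j-p(\ell,j)\}.$$

For $\ell\le j\le t$, the expectation in (4.1) is at most $f_j-P_j\eta_j$. Equality in (4.1) therefore gives $y_j\ge m_j\eta_j+\theta$. Since $m_j<c$,

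$$0<m_{j-1}\le m_j(1-\eta_j-\theta/c).$$

Using $-\ln(1-x)\ge x+x^2/2$, we obtain

$$\ln\frac{m_j}{m_{j-1}}\ge\eta_j+\frac\theta c+\frac{\eta_j^2}2\ge\eta_j\Big(1+\sqrt{2\theta/c}\Big)\ge\eta_j\Big(1+\frac1{\sqrt{2T}}\Big).$$

The last step uses $(c-1)/c\ge1/4$, which holds for $T\ge4$. Moreover,

$$\sum_{j=\ell}^t\eta_j\ge F(t)-F(\ell-1)-H(\ell,t)=1.$$

It follows that $m_t/m_{\ell-1}\ge c/(c-1)$. This contradicts $m_{\ell-1}=c-1$ and $m_t<c$, and proves the claim.

Thus $\sigma_t\ge\ell$ for every $U$. Deleting period $t$ from the optimal plan shows that $p(\ell,t)\le f_t$, and so $p(\sigma_t,t)\le f_t$. The left side of (4.1) is therefore the expected cost of period $t$. Summing gives

$$E[Z_H]\le1+c(Z_0-1)+(T-1)\theta\le cZ_0.\qquad∎$$

A truncated version of the standard geometric construction (compare [9]) shows that the order of the horizon term is correct.

**Proposition 4.2:** With varying holding costs, every randomized forward heuristic has ratio at least $e/(e-1)-O(T^{-1/2})$.

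**Proof:** Let $k=\lceil\sqrt T\rceil\ge2$ and $n=\lfloor(T-1)/k\rfloor$. After period 1, form $n$ independent blocks of $k$ periods. The holding cost on entering block $i$ is $M^i$, and all other holding costs are zero.

The first period of each block is *active*. Within a block, an active period is followed by another with probability $1-1/k$. After the first inactive period, the block stays inactive. An active period of block $i$ has demand $M^{-i}/k$, except that the $k$-th period, if active, has demand $M^{-i}$. All other demands after period 1 are zero.

Fix the heuristic's random numbers. Suppose it reaches an active period without having set up in the block. Its expected remaining cost in the block is at least 1, by backward induction. Indeed, a set-up costs 1, declining in the $k$-th period costs at least 1, and declining earlier costs at least $1/k+(1-1/k)\cdot1$. Hence $E[Z_H]\ge1+n$.

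A plan that knows the demands can either set up at the start of a block or carry stock through it. As $M\to\infty$, the expected cost of the cheaper option is at most

$$\sum_{j=1}^k\frac1k\Big(1-\frac1k\Big)^{j-1}=1-\Big(1-\frac1k\Big)^k\le1-\frac1e+\frac1k.$$

The ratio is therefore at least

$$\frac{1+n}{1+n(1-1/e+1/k)}=\frac e{e-1}-O(T^{-1/2}).\qquad∎$$

Together, Propositions 4.1 and 4.2 show that the best randomized ratio is $e/(e-1)-\Theta(T^{-1/2})$.

## 5. Conclusions and Topics for Further Research

A planner who knows the horizon can improve on the factor of two in [3] without any additional demand information. With varying holding costs, Heuristic A obtains the largest possible deterministic improvement for every $T$. With a constant holding cost, Heuristic B obtains an improvement of the best possible order, $T^{-2/5}$. Heuristic C obtains the best possible order of improvement on $e/(e-1)$ for varying holding costs.

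We have not determined the leading constants in sections three and four. The best randomized ratio for a constant holding cost also remains open, since Proposition 4.1 applies to that case but Proposition 4.2 does not. Finally, all of our results assume a constant set-up cost, and the lower bound of section two requires that holding costs not be announced in advance.
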